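\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\re}{\operatorname{Re}}

\title{\LARGE \bf A Short Proof of Local Convergence for Price based Demand Response: An Eigenvector Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a short proof is given for the main convergence theorem of Ye and Hu on consensus based Nash seeking in energy consumption games. The theorem concerns an unconstrained game on an undirected and connected graph. It states that a Nash equilibrium at which the Jacobian of the marginal costs is strictly diagonally dominant, with positive diagonal, is locally exponentially stable for small gains. The original proof uses singular perturbation theory. Here, diagonal dominance is reduced to two scalar inequalities per player, and one identity then excludes all eigenvalues in the closed right half-plane. The only stability theorem needed is Lyapunov's indirect method. With at least two players, the proof works for all positive gains. For heating, ventilation, and air conditioning (HVAC) systems with quadratic costs and a nondecreasing affine price, the same cancellation gives global convergence for all positive gains, also with stubborn players and, if the initial multipliers are positive, with interval constraints.
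\end{abstract}

\section{INTRODUCTION}
When the price of electricity depends on the total demand, users who anticipate this dependence play an aggregate game. A user cannot evaluate its marginal cost without knowing the total. Ye and Hu \cite{YeHu} therefore let every user follow a gradient law in which the total is replaced by a local estimate, produced by the consensus protocol of \cite{Freeman}. Their main result \cite[Theorem 2]{YeHu} allows general costs and prices. It gives local exponential convergence to a Nash equilibrium under diagonal dominance, provided that the actions move slowly relative to the estimates.

The proof in \cite{YeHu} separates two time scales. The slow system is treated by linearization and Gershgorin's theorem, and the fast system by a cited stability result for the protocol. The two are joined by a singular perturbation theorem \cite[Theorem 11.4]{Khalil}, which itself rests on converse Lyapunov theorems. Of these ingredients, this paper keeps only linearization.

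\textbf{Related Work:} Singular perturbation remains a common tool for aggregate games (e.g., \cite{Carnevale}), while passivity was used for other seeking dynamics in \cite{Gadjov,DePersis}. The closest work is by Shakarami, De Persis and Monshizadeh \cite{Shakarami}. They studied the dynamics of \cite{YeHu} without the proportional consensus term, with vector actions, and proved global convergence on a single time scale. In their Lyapunov function the skew-symmetric terms of the protocol cancel, and the same cancellation is used below. Their theorem takes the gains from an interval bounded away from zero, and assumes a global bound on the coupling that diagonal dominance does not imply (see Section \ref{sec_ex}). Hence, it does not contain the theorem of \cite{YeHu}. Describing each player by an own effect and an aggregate effect is classical in the stability theory of Cournot oligopoly \cite{Hahn,Seade}, where the aggregate is known exactly.

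Relative to these works, the paper contributes the following.
\begin{itemize}
\item The main theorem of \cite{YeHu} is proved, under its original assumptions, from one eigenvector identity. The key point is to keep the sign of the aggregate effect. A positive effect adds damping, whatever its size, and a negative effect is controlled by diagonal dominance.
\item For two or more players, the restriction to small gains disappears.
\item For the HVAC model with constraints and positive initial multipliers, convergence to a neighborhood is improved to convergence to the equilibrium. The uniform estimate printed in \cite[Theorem 3]{YeHu} is shown to need a correction when an equilibrium multiplier is positive.
\end{itemize}

Sections \ref{sec_pre} and \ref{sec_mod} fix the notation and the model. Section \ref{sec_main} contains the whole proof of the main theorem. Section \ref{sec_hvac} treats HVAC systems, Section \ref{sec_ex} gives examples, and Section \ref{sec_con} concludes. Theorems 2--4 are numbered like their counterparts in \cite{YeHu}.

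\section{Preliminaries and Notations}\label{sec_pre}
The vector of ones is $\mathbf{1}$, the conjugate transpose of $x$ is $x^H$, and $\|\cdot\|$ is the Euclidean norm. A matrix is Hurwitz if all its eigenvalues have negative real parts.

\subsection{Graph Theory}
The Laplacian $L$ of an undirected and connected graph on $N$ nodes is symmetric and positive semidefinite, and its kernel is spanned by $\mathbf{1}$. Let the columns of $\widetilde U\in R^{N\times(N-1)}$ be an orthonormal basis of $\mathbf{1}^\perp$, and put
\[
M=L\widetilde U .
\]
Since $L$ maps $\mathbf{1}^\perp$ bijectively onto itself, $M$ is injective and has range $\mathbf{1}^\perp$.

\subsection{Stability}
\begin{Definition}
An equilibrium $q^*$ of $\dot q=f(q)$ is \emph{locally exponentially stable} if there are $c,\rho>0$ such that $\|q(t)-q^*\|\le ce^{-\rho t}\|q(0)-q^*\|$ for all $t\ge0$ whenever $\|q(0)-q^*\|$ is small enough. It is \emph{globally} exponentially stable if this holds for all $q(0)$.
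\end{Definition}

\begin{Theorem}\label{th_lyap}
\emph{(Lyapunov's indirect method \cite[Theorem 4.7 and Corollary 4.3]{Khalil})} If $f$ is continuously differentiable, $f(q^*)=0$, and the Jacobian of $f$ at $q^*$ is Hurwitz, then $q^*$ is locally exponentially stable.
\end{Theorem}

\section{System Model and Problem Formulation}\label{sec_mod}
The model and the strategy are those of \cite{YeHu}. User $i\in\{1,\dots,N\}$ chooses a consumption $l_i\in R$ and has the cost
\[
C_i(\mathbf{l})=V_i(l_i)+P(\bar l)\,l_i,\qquad \bar l=\textstyle\sum_{j}l_j ,
\]
where the curtailment cost $V_i$ and the price $P$ are twice continuously differentiable. A profile $\mathbf{l}^*$ is a Nash equilibrium if each $l_i^*$ minimizes $C_i$ with the other actions held fixed. The marginal cost is $\partial C_i/\partial l_i=g_i(l_i,\bar l)$, where
\[
g_i(l_i,D_i)=V_i'(l_i)+P(D_i)+l_iP'(D_i).
\]

\begin{Assumption}\label{as1}
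The communication graph is undirected and connected, and every user knows $N$.
\end{Assumption}

User $i$ keeps an estimate $D_i$ of $\bar l$ and an auxiliary state $\kappa_i$, which obey $\dot{\mathbf{D}}=-(I+L)\mathbf{D}-L\kappa+N\mathbf{l}$ and $\dot\kappa=L\mathbf{D}$. The sum $\mathbf{1}^T\kappa$ is constant and affects no other state. With $\widetilde\kappa=\widetilde U^T\kappa$, the seeking strategy reads
\begin{subequations}\label{sys}
\begin{align}
\dot{\mathbf{D}}&=-(I+L)\mathbf{D}-M\widetilde\kappa+N\mathbf{l},\label{sys_a}\\
\dot{\widetilde\kappa}&=M^T\mathbf{D},\label{sys_b}\\
\dot l_i&=-\bar k_i\,g_i(l_i,D_i),\label{sys_c}
\end{align}
\end{subequations}
where $\bar k_i=\delta k_i$, the $k_i>0$ are fixed, and $\delta>0$.

Since $N\mathbf{l}-\bar l\mathbf{1}\in\mathbf{1}^\perp$, there is a unique $\widetilde\kappa^e(\mathbf{l})$ with $M\widetilde\kappa^e(\mathbf{l})=N\mathbf{l}-\bar l\mathbf{1}$. The right-hand sides of \eqref{sys_a} and \eqref{sys_b} vanish at $\mathbf{D}=\bar l\mathbf{1}$, $\widetilde\kappa=\widetilde\kappa^e(\mathbf{l})$.

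\begin{Problem}
For a Nash equilibrium $\mathbf{l}^*$ with aggregate $\bar l^*$, establish convergence of $(\mathbf{l},\mathbf{D},\widetilde\kappa)$ to
\[
q^*=\big(\mathbf{l}^*,\ \bar l^*\mathbf{1},\ \widetilde\kappa^e(\mathbf{l}^*)\big).
\]
\end{Problem}

\section{Analysis of the General Energy Consumption Game}\label{sec_main}
As in \cite[Section IV]{YeHu}, the actions are unconstrained in this section, and the game may have several equilibria.

\subsection{Game Analysis}
The remaining assumptions of \cite{YeHu}, which go back to \cite{Frihauf}, concern the matrix $B$ with entries $B_{ij}=\frac{\partial^2C_i}{\partial l_i\partial l_j}(\mathbf{l}^*)$.

\begin{Assumption}\label{as2}
The profile $\mathbf{l}^*$ is an isolated Nash equilibrium with $g_i(l_i^*,\bar l^*)=0$ and $B_{ii}>0$ for all $i$.
\end{Assumption}

\begin{Assumption}\label{as3}
Strict diagonal dominance holds for $B$, i.e., $|B_{ii}|>\sum_{j\ne i}|B_{ij}|$ for all $i$.
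\end{Assumption}

Define the own effect and the aggregate effect of player $i$ by
\[
\alpha_i=\frac{\partial g_i}{\partial l_i}(l_i^*,\bar l^*),\qquad
\beta_i=\frac{\partial g_i}{\partial D_i}(l_i^*,\bar l^*).
\]
By the chain rule, $B_{ii}=\alpha_i+\beta_i$ and $B_{ij}=\beta_i$ for $j\neq i$.

\begin{Lemma}\label{lem}
If $N\ge2$ and Assumptions \ref{as2}--\ref{as3} hold, then
\begin{equation}\label{cond}
\alpha_i>0\quad\text{and}\quad\alpha_i+N\beta_i>0\quad\text{for all }i.
\end{equation}
\end{Lemma}
\begin{Proof}
The assumptions give $\alpha_i+\beta_i>(N-1)|\beta_i|$. The right-hand side is at least $\beta_i$ and at least $-(N-1)\beta_i$.
\end{Proof}

\subsection{Convergence of the Nash Seeking Strategy}
\begin{Theorem}\label{th_main}
Under Assumptions \ref{as1}--\ref{as3}, there is a $\delta^*>0$ such that $q^*$ is a locally exponentially stable equilibrium of \eqref{sys} for each $0<\delta<\delta^*$. If $N\ge2$, this holds for each $\delta>0$.
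\end{Theorem}

\begin{Proof}
The point $q^*$ is an equilibrium by Assumption \ref{as2}. By Theorem \ref{th_lyap}, it suffices to show that the Jacobian at $q^*$ is Hurwitz.

Let $N\ge2$, so that \eqref{cond} holds. Suppose that $\lambda$ is an eigenvalue with $\re\lambda\ge0$. Let $x,y,u$ be the components of a complex eigenvector along $\mathbf{D},\widetilde\kappa,\mathbf{l}$. Then
\begin{subequations}
\begin{align}
\lambda x&=-(I+L)x-My+Nu,\label{e_a}\\
\lambda y&=M^Tx,\label{e_b}\\
z_iu_i&=-\beta_ix_i,\quad\text{where } z_i=\alpha_i+\lambda/\bar k_i.\label{e_c}
\end{align}
\end{subequations}
Since $\re z_i\ge\alpha_i>0$, we have $u_i=-\beta_ix_i/z_i$, and the number $r_i=\re(1/z_i)=\re z_i/|z_i|^2$ satisfies $0<r_i\le1/\alpha_i$.

Multiply \eqref{e_a} by $x^H$ and \eqref{e_b} by $y^H$, add, and take real parts. The two terms containing $M$ cancel, which leaves
\begin{multline}\label{key}
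(\re\lambda)\big(\|x\|^2+\|y\|^2\big)+x^HLx\\
+\sum_{i=1}^N(1+N\beta_ir_i)\,|x_i|^2=0 .
\end{multline}
The first two terms are nonnegative, and
\[
1+N\beta_ir_i\ \ge\ (\alpha_i+N\beta_i)\,r_i\ >\ 0 .
\]
Hence $x=0$. Now \eqref{e_c} gives $u=0$, and \eqref{e_a} gives $My=0$, so $y=0$. This is impossible for an eigenvector.

If $N=1$, the Jacobian in the variables $(D_1,l_1)$ is
$\left[\begin{smallmatrix}-1&1\\-\bar k_1\beta_1&-\bar k_1\alpha_1\end{smallmatrix}\right]$.
Its determinant $\bar k_1B_{11}$ is positive, and its trace $-1-\delta k_1\alpha_1$ is negative for small $\delta$.
\end{Proof}

This completes the proof of the main theorem of \cite{YeHu}. Nothing in the later sections is needed for it.

\begin{Remark}\label{rem}
The argument based on \eqref{key} shows that the Jacobian is Hurwitz for all $N\ge1$ and all $\delta>0$ as soon as Assumption \ref{as1} and \eqref{cond} hold. In the language of passivity, the protocol supplies one unit of damping at each node, and the player at that node removes less than one unit, whatever its gain.
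\end{Remark}

\section{Energy Consumption Game of HVAC Systems}\label{sec_hvac}
In the HVAC model of \cite{YeHu,Ma},
\[
V_i(l_i)=\nu_i\xi_i^2(l_i-\hat l_i)^2,\qquad P(\bar l)=a\bar l+p_0,
\]
with $\nu_i\xi_i^2>0$ and $a\ge0$. Thus $g_i$ is affine, with slopes $\alpha_i=2\nu_i\xi_i^2+a>0$ and $\beta_i=a$. The upper bound on $a$ assumed in \cite{YeHu} will not be needed. Given $l_i^{\min}<l_i^{\max}$, the constraints are
\[
c_{i1}(l_i)=l_i^{\min}-l_i\le0,\qquad c_{i2}(l_i)=l_i-l_i^{\max}\le0 .
\]

Write $c_{ij}^*=c_{ij}(l_i^*)$. Since $C_i$ is convex in $l_i$, a feasible $\mathbf{l}^*$ is a Nash equilibrium exactly when there are $\eta^*_{ij}\ge0$ with
\begin{equation}\label{kkt}
g_i(l_i^*,\bar l^*)=\eta_{i1}^*-\eta_{i2}^*,\qquad \eta_{ij}^*c_{ij}^*=0 .
\end{equation}
As observed in \cite{YeHu}, the game has a potential. Indeed, \eqref{kkt} is the optimality condition for minimizing the strictly convex function $\sum_i(V_i(l_i)+p_0l_i+\frac a2l_i^2)+\frac a2\bar l^2$ over the feasible box. So $\mathbf{l}^*$ exists and is unique. The solution $\eta^*$ of \eqref{kkt} is unique as well, because $c^*_{i1}$ and $c^*_{i2}$ cannot both vanish.

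\subsection{Nash Equilibrium Seeking with Constraints}
Following \cite{Durr}, Ye and Hu replace \eqref{sys_c} by
\begin{equation}\label{pd}
\begin{aligned}
\dot l_i&=-\bar k_i\big(g_i(l_i,D_i)-\eta_{i1}+\eta_{i2}\big),\\
\dot\eta_{ij}&=\bar m_{ij}\,\eta_{ij}\,c_{ij}(l_i),\qquad j=1,2,
\end{aligned}
\end{equation}
where $\bar m_{ij}=\delta m_{ij}>0$. In this subsection $x,y,u$ are the real errors $\mathbf{D}-\bar l^*\mathbf{1}$, $\widetilde\kappa-\widetilde\kappa^e(\mathbf{l}^*)$, $\mathbf{l}-\mathbf{l}^*$, and $\chi=(u,x,y,\eta-\eta^*)$.

Let $h(s,r)=s-r-r\log(s/r)$ for $s,r>0$, and $h(s,0)=s$. Let $w=N/a$ if $a>0$, and $w=N^2/\min_i\alpha_i$ if $a=0$. Define
\[
E=\frac{\|x\|^2+\|y\|^2}{2}+w\Big(\sum_i\frac{u_i^2}{2\bar k_i}+\sum_{i,j}\frac{h(\eta_{ij},\eta^*_{ij})}{\bar m_{ij}}\Big).
\]
The expression in parentheses is the Lyapunov function of \cite{Durr}, which \cite{YeHu} applies to the slow system alone. Recall that a continuous function $\gamma(s,t)$ is of class $\mathcal{KL}$ if it increases strictly from zero in $s$ and decreases to zero in $t$.

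\begin{Theorem}\label{th_con}
In the HVAC model, let Assumption \ref{as1} hold and fix any $\delta>0$. There is a $\gamma\in\mathcal{KL}$ such that every solution of \eqref{sys_a}, \eqref{sys_b}, \eqref{pd} with all $\eta_{ij}(0)>0$ satisfies
\begin{equation}\label{kl}
\|\chi(t)\|\le\gamma\big(E(\chi(0)),t\big),\qquad t\ge0 .
\end{equation}
In particular, $\chi(t)\to0$.
\end{Theorem}

\begin{Proof}
Work on the set where all $\eta_{ij}\ge0$, with $\eta_{ij}>0$ whenever $\eta^*_{ij}>0$. It is invariant, since \eqref{pd} preserves the sign of each $\eta_{ij}$. On this set, $E$ is nonnegative, vanishes only at $\chi=0$, and has compact sublevel sets.

Differentiate $E$, using \eqref{kkt}, $c_{i1}(l_i)=c^*_{i1}-u_i$ and $c_{i2}(l_i)=c^*_{i2}+u_i$. The terms containing $M$ cancel, and so do the products $u_i(\eta_{ij}-\eta^*_{ij})$. The result is
\begin{align*}
\dot E={}&-\Big(\|x\|^2-(N-wa)x^Tu+w\sum_i\alpha_iu_i^2\Big)\\
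&-x^TLx+w\sum_{i,j}\eta_{ij}c^*_{ij}.
\end{align*}
The form in parentheses is positive definite in $(x,u)$. For $a>0$ it has no cross term, and for $a=0$ it is at least $\|x\|^2-Nx^Tu+N^2\|u\|^2$. As $c^*_{ij}\le0$, we get $\dot E\le0$. So the sublevel sets are positively invariant, and solutions exist for all $t\geq0$.

By LaSalle's principle \cite[Theorem 4.4]{Khalil}, a solution in a compact positively invariant set on which $\dot E\le0$ approaches the largest invariant subset on which $\dot E=0$. On that subset, $x=u=0$ and $\eta_{ij}c^*_{ij}=0$. Then $\dot x=0$ gives $My=0$, so $y=0$. Also $\dot u=0$ shows that $\eta$ solves \eqref{kkt}, so $\eta=\eta^*$. Hence $\chi(t)\to0$.

For \eqref{kl}, let $b(s,t)$ be the supremum of $\|\chi(t')\|$ over $t'\ge\max\{t,0\}$ and $E(\chi(0))\le s$. It is finite, nondecreasing in $s$ and nonincreasing in $t$. The sublevel sets shrink to the origin, so $b(s,0)\to0$ as $s\to0$. By Dini's theorem, the monotone convergence $E(\chi(t))\to0$ is uniform on each sublevel set, so $b(s,t)\to0$ as $t\to\infty$. Therefore
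\[
\gamma(s,t)=se^{-t}+\int_1^2\!\!\int_{t-1}^{t}b(\sigma s,\tau)\,d\tau\,d\sigma
\]
is of class $\mathcal{KL}$, and $\gamma\ge b$.
\end{Proof}

\begin{Remark}
As printed, \cite[Theorem 3]{YeHu} asserts that there is a $\gamma_0\in\mathcal{KL}$ such that, for all $\Delta,\varepsilon>0$, some $\delta>0$ gives
\begin{equation}\label{old}
\|\chi(t)\|\le\gamma_0(\|\chi(0)\|,\delta t)+\varepsilon
\end{equation}
whenever $\|\chi(0)\|\le\Delta$ and all $\eta_{ij}(0)>0$. If $\eta^*=0$, then $E$ is at most a constant times $\|\chi\|+\|\chi\|^2$. So \eqref{kl} with any fixed $\delta$ gives \eqref{old}, even with $\varepsilon=0$ and $\Delta=\infty$.

If some $\eta^*_{ij}>0$, the assertion is false. Take $\varepsilon=\eta^*_{ij}/3$ and $\Delta=2\eta^*_{ij}$, and choose $T$ with $\gamma_0(\Delta,\delta T)<\varepsilon$. Then \eqref{old} gives $\|\chi(T)\|<2\varepsilon$. It also bounds $l_i(t)$ uniformly, so $\eta_{ij}(T)\le e^{cT}\eta_{ij}(0)$ with $c$ independent of the admissible initial state. Since $\eta_{ij}(0)$ can be arbitrarily small, we can have $\eta_{ij}(T)<\varepsilon$, and then $\|\chi(T)\|>2\varepsilon$. This is why \eqref{kl} measures the initial error by $E$.
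\end{Remark}

\subsection{Nash Equilibrium Seeking with an Inner Equilibrium}
\begin{Theorem}\label{th_in}
In the HVAC model, let Assumption \ref{as1} hold and let $\eta^*=0$, as is the case when $l_i^{\min}<l_i^*<l_i^{\max}$ for all $i$. Then $q^*$ is globally exponentially stable under \eqref{sys} for each $\delta>0$.
\end{Theorem}
\begin{Proof}
System \eqref{sys} is affine, and $q^*$ is an equilibrium by \eqref{kkt}. Since $\alpha_i>0$ and $\beta_i\ge0$, condition \eqref{cond} holds. The system matrix is therefore Hurwitz by Remark \ref{rem}.
\end{Proof}

\subsection{Stubborn Players}
A stubborn player runs the protocol but keeps its consumption constant. Let $\mathbf{l}^*$ now consist of these constants and the Nash equilibrium of the game among the remaining, rational, players. It is determined by \eqref{kkt} for the rational players, and is unique as before.

\begin{Corollary}
Theorems \ref{th_con} and \ref{th_in} remain true with any set of stubborn players, when the actions and multipliers of these players are removed from the state.
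\end{Corollary}
\begin{Proof}
Put $u_i=0$ for each stubborn player. Omit its terms from the two sums in $E$; the proof of Theorem \ref{th_con} is then unchanged. In \eqref{key}, its coefficient $1+N\beta_ir_i$ is replaced by $1$, which is again positive.
\end{Proof}

\section{Examples}\label{sec_ex}
\subsection{Players with Equal Parameters}
Let $N\ge2$, and let $\alpha_i=\alpha$, $\beta_i=\beta$ and $\bar k_i=\bar k$ for all $i$. In an eigenbasis of $L$, the Jacobian of \eqref{sys} splits into blocks. The block for $\mathbf{1}$ has the characteristic polynomial
\[
\lambda^2+(1+\bar k\alpha)\lambda+\bar k(\alpha+N\beta),
\]
and the block for a Laplacian eigenvalue $\mu>0$ has
\[
\big(\lambda^2+(1+\mu)\lambda+\mu^2\big)(\lambda+\bar k\alpha)+N\bar k\beta\lambda .
\]
If the Jacobian is Hurwitz, the constant terms $\bar k(\alpha+N\beta)$ and $\bar k\mu^2\alpha$ must be positive. For such players, \eqref{cond} is thus necessary as well as sufficient for a Hurwitz Jacobian.

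\subsection{A Network of Five HVAC Systems}
The simulations of \cite{YeHu} use $N=5$, $\nu_i\xi_i^2=1$ and $a=0.04$. Let $a\geq0$ vary, so that $\alpha_i=2+a$ and $\beta_i=a$. The coupling bound in \cite[Assumption 2]{Shakarami} becomes $\alpha_i>N|\beta_i|$, i.e., $a<1/2$. Diagonal dominance holds for $a<1$. Condition \eqref{cond} holds for all $a\ge0$.

\section{Conclusions and Future Work}\label{sec_con}
The local convergence theorem of Ye and Hu follows from the inequalities \eqref{cond}, the identity \eqref{key} and linearization. With at least two players, no restriction on the positive gains is needed. For the HVAC model, the same cancellation gives global convergence.

Two questions are not addressed here.
\begin{enumerate}
\item Vector actions. The step from \eqref{e_c} to \eqref{key} uses that $\alpha_i$ and $\beta_i$ are scalars.
\item Time-varying graphs, for which an eigenvalue argument no longer decides stability.
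\end{enumerate}

\end{document}
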